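# Optimal Oblivious Reweighting for Robust Regression and PCA with Few Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In, Li, Woodruff and Wu (ICML 2025) approximate least squares regression and PCA with $m$ outliers by solving $d^{O(m)}e^{O(m/\varepsilon)}$ outlier-free problems on randomly reweighted data. We determine how far this number can be reduced when the weights are chosen obliviously and the outliers are few. For $m\le d$, a $(1+\varepsilon)$-approximation for regression can be obtained from $O\big(\frac dm+\sqrt{\frac{d}{m\varepsilon}}\big)^m$ solves. For rank-$k$ PCA with $m\le k$, $O\big(\frac{k}{m\varepsilon}\big)^m$ solves suffice. We prove that no oblivious choice of weights improves either base by more than a constant factor. These lower bounds assume that $\varepsilon$ is at most a small constant and that $d$, respectively $k\le d-2$, is at least a large constant times $m\log(1/\varepsilon)$. They need no complexity hypothesis. The upper bounds come from deleting rows independently, which we analyze by a barrier argument and a change of measure. Finally, we give an input on which the robust PCA algorithm of In et al. has relative error $\Omega(\sqrt\varepsilon)$. Our algorithm restores the guarantee claimed for it.

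## 1. Introduction

A common way to fit a model to contaminated data is to run an ordinary solver on many random subsets or reweightings of the data and keep the best answer. RANSAC (Fischler & Bolles, 1981) is the best-known example. The cost of such a method is governed by the number of trials. A successful trial must discard the outliers and still keep enough of the other points to fit them accurately.

We study this tradeoff for the trimmed loss, which ignores the $m$ largest terms of a sum. In et al. (2025) showed that trimmed losses have small coresets whenever the untrimmed loss has small coresets and bounded total sensitivity. To optimize over a coreset, they introduced *sensitivity flattening*. Each row is split into $r=\Theta(\log d+1/\varepsilon)$ copies, each copy is kept with probability $1/2$, and the resulting outlier-free problem is solved. Removing every copy of every outlier takes $2^{O(rm)}=d^{O(m)}e^{O(m/\varepsilon)}$ trials.

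In et al. prove that their coreset size is nearly tight for $\ell_2$ subspace embeddings, but they give no lower bound on the number of trials. Flattening amounts to giving the rows independent binomial weights, and many other distributions are possible.

**Question 1.1.** *How many obliviously reweighted least squares (or PCA) problems must be solved to obtain a $(1+\varepsilon)$-approximation with $m$ outliers on every input?*

We answer Question 1.1 up to a constant factor in the base of the exponential, for small $\varepsilon$ and when the dimension (for PCA, the rank $k\le d-2$) is at least $Cm\log(1/\varepsilon)$. An optimal scheme simply deletes each row independently with a small probability. The two problems have different answers. Regression needs $\Theta(d/m)^m$ trials for all $\varepsilon\ge m/d$ in this range, whereas PCA needs $\Theta(k/(m\varepsilon))^m$.

### 1.1. Problem Definition

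Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, and let $1\le m<n$. In **robust regression** we are also given $b\in\mathbb R^n$, a solution is a vector $x\in\mathbb R^d$, and $f_i(x)=(\langle a_i,x\rangle-b_i)^2$. In **robust PCA** a solution is a $k$-dimensional subspace $x$ of $\mathbb R^d$, and $f_i(x)=\operatorname{dist}(a_i,x)^2$. In both cases put
$$\mathcal L_J(x)=\sum_{i\notin J}f_i(x),\qquad \mathcal L^{(m)}(x)=\min_{|J|=m}\mathcal L_J(x).$$
A solution $x$ is *good* if $\mathcal L^{(m)}(x)\le(1+\varepsilon)\min\mathcal L^{(m)}$. It *serves* $J$ if $\mathcal L_J(x)\le(1+\varepsilon)\min\mathcal L_J$. A solution that serves an optimal outlier set is good.

**Oblivious Schemes** An *oblivious scheme of size $N$* draws $N$ weight vectors in $\mathbb R_{\ge0}^n$. Their joint distribution is arbitrary and may depend on $n,d,k,m,\varepsilon$, but not on the data. Each weight vector $w$ yields a candidate that minimizes $\sum_iw_if_i$. For regression we take the minimizer of least norm. For PCA, ties are broken by any rule that depends only on the reweighted matrix. On every input, some candidate must be good with probability at least $1/2$.

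After their coreset step, Algorithms 4 and 5 of In et al. generate candidates in this way. Remark 5.4 shows that the coreset step does not affect our lower bounds.

**Universal Lists** A *universal list of size $N$* is a random list of $N$ solutions, computed in any way from the whole input, such that each fixed $J$ of size $m$ is served by some member with probability at least $1/2$. This is the property used in the analysis of flattening, which does not exploit the optimality of the outlier set.

### 1.2. Related Works

The closest work is that of In et al. (2025). Their framework also suggests a second approach, which is to try all subsets of at most $m$ *contributing* functions. For total sensitivity $T$ there are $O(Tm/\varepsilon)$ such functions (see Woodruff et al., 2026, Section 7.3, for the removal of a logarithmic factor), so this takes $O(T/\varepsilon)^m$ solves. Here $T=O(d)$ for regression and $T=O(k)$ for PCA (Varadarajan & Xiao, 2012). These are the best bounds we can derive from the literature for small $m$. Similar enumerations are used for clustering with outliers (Agrawal et al., 2023).

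Earlier hardness results were conditional. Simonov et al. (2019) used ETH for robust PCA, and Gupte & Vaikuntanathan (2021) used, among others, the weighted $k$-clique hypothesis for the related sparse regression problem. These two hypotheses were refuted in 2026 (see MIT Hardness Group et al., 2026; Alman & Vassilevska Williams, 2026).

Deleting elements at random to cover an unknown set of faults is a standard device (Dinitz & Krauthgamer, 2011). Our analysis uses the upper barrier of Batson et al. (2012), which Srivastava & Vershynin (2013) applied to random vectors. The nearest analogue of our Lemma 4.2 that we know is the lower bound of Reis & Rothvoss (2020) on the Gaussian measure of an operator norm ball. The ridge normalization we use for PCA comes from Cohen et al. (2017).

## 2. Preliminaries

**Notation** We write $A_S$ for the submatrix of rows indexed by $S$, and $\bar J=[n]\setminus J$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $O(y)^m$ and $\Omega(y)^m$ mean at most $(Cy)^m$ and at least $(cy)^m$.

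**Standard Facts** We use the following.

- **(F1)** For a standard Gaussian $a\times a'$ matrix with $a\ge a'$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt{a'}+y$ and $\sigma_{\min}\ge\sqrt a-\sqrt{a'}-y$ fails with probability at most $e^{-y^2/2}$ (Davidson & Szarek, 2001). For $g\sim N(0,I_n)$, $\Pr[\|g\|^2>4n]\le e^{-n/2}$.
- **(F2)** If $o$ is uniform on the unit sphere of $\mathbb R^h$ and $0\le\eta\le1/2$, then $\Pr[o_1\ge\eta]\le e^{-h\eta^2/2}$.
- **(F3)** If $y\sim N(0,\Sigma)$, then $\mathbb E\,e^{-\beta\|y-y_0\|^2}\le\det(I+2\beta\Sigma)^{-1/2}$ for all $\beta>0$ and all fixed $y_0$.
- **(F4)** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$. Every optimal rank-$k$ PCA subspace contains the eigenvectors with eigenvalue above $\lambda_{k+1}$ and is orthogonal to those with eigenvalue below $\lambda_k$.

## 3. Our Results and Technical Overview

**Theorem 3.1** (Summary of Theorems 4.1, 5.1 and 5.3)**.** *Let $0<\varepsilon\le c$. The minimum size of an oblivious scheme is*
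$$\Theta\Big(\frac dm+\sqrt{\frac d{m\varepsilon}}\Big)^m\quad\text{for regression, if } d\ge Cm\log\tfrac1\varepsilon,$$
$$\Theta\Big(\frac k{m\varepsilon}\Big)^m\quad\text{for PCA, if } d-2\ge k\ge Cm\log\tfrac1\varepsilon .$$

The table compares the numbers of solves. The upper bounds in its last row need only $m\le d$ and $m\le k$, respectively.

| Method | Regression | Rank-$k$ PCA |
|---|---|---|
| Flattening (In et al., 2025) | $d^{O(m)}e^{O(m/\varepsilon)}$ | same bound claimed; see Appendix B |
| Enumerating contributing rows | $O(d/\varepsilon)^m$ | $O(k/\varepsilon)^m$ |
| Random deletion (this paper) | $O\big(d/m+\sqrt{d/(m\varepsilon)}\big)^m$ | $O\big(k/(m\varepsilon)\big)^m$ |

For fixed $\varepsilon$ and arbitrary $m$, Theorem 4.1 gives $2^{O(m+d)}$ solves for regression and $2^{O(m+k)}$ for PCA.

Appendix A drops obliviousness. In essentially the same parameter range, a universal list built with full access to the data can improve our bases by at most a logarithmic factor. Neither kind of lower bound is a running time bound for arbitrary algorithms, which may inspect the data and aim only at the optimal outlier set. We also do not determine the optimal base outside the range of Theorem 3.1.

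### 3.1. Technical Overview

If each row is deleted with probability $p$, all outliers disappear with probability $p^m$. The deleted inliers may well destroy some direction of the data. However, we are already paying $p^m$, so they need only be harmless with probability $e^{-m}$.

To prove that they are, we delete rows one at a time in a *guarded* process, which refuses any deletion that would bring the deleted mass too close to a spectral barrier. The guarded process is harmless with constant probability. It refuses few rows at each step, so its typical trajectories are at least $e^{-m}$ times as likely under independent deletion.

For the lower bounds we plant $m$ huge outliers at random. A weight vector must vanish on all of them, and additional zeros make this more likely. We show that the information lost through additional zeros cancels this advantage. In regression, each unseen inlier moves the optimum by an independent Gaussian vector. In PCA, we withhold one row of a random orthonormal frame, so that the optimal subspace is orthogonal to that row. A solver that misses further rows cannot distinguish the withheld row from a random combination of all the missing rows.

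## 4. Random Deletion

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$. For each fixed $J$ of size $m$, some candidate of Algorithm 1 serves $J$ with probability at least $0.95$. In particular, its output is good with that probability. The number of solves is*
$$N=O\Big(1+\frac dm+\sqrt{\frac{m+d}{m\varepsilon}}\Big)^m\ \text{ for regression},\qquad N=O\Big(\frac{m+k}{m\varepsilon}\Big)^m\ \text{ for PCA}.$$

The running time is $N\cdot\operatorname{poly}(n,d)$. Running the algorithm on the coreset of In et al. (2025, Theorem 4.1), with the weights absorbed into the rows and $\varepsilon$ rescaled, gives time $\tilde O(nd)+N\cdot\operatorname{poly}(md/\varepsilon)$.

---

**Algorithm 1** RandomDeletion

**Input:** functions $f_1,\dots,f_n$, parameters $\varepsilon$ and $m$

1. For regression, set $\kappa\leftarrow1+48d/m$ and $p\leftarrow\min\{1/(12\kappa),\sqrt{\varepsilon/(320\kappa)}\}$.
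2. For PCA, set $\kappa\leftarrow1+96k/m$ and $p\leftarrow\varepsilon/(18\kappa)$.
3. Repeat $N=\lceil6(e/p)^m\rceil$ times: put each index in $Z$ independently with probability $p$, and record a minimizer of $\sum_{i\notin Z}f_i$.
4. **Return** the recorded candidate with the smallest $\mathcal L^{(m)}$.

---

### 4.1. Analysis of Algorithm 1

The main tool is the following lemma. It places no condition on the individual norms $\|v_i\|$.

**Lemma 4.2.** *Let $v_1,\dots,v_n$ satisfy $\Sigma:=\sum_iv_iv_i^\top\preceq I$ and $\operatorname{tr}\Sigma\le T$. Let $r\in\mathbb R^n$, $\kappa\ge1$ and $0<p\le1/2$. If $Z$ contains each index independently with probability $p$, then with probability at least $\frac12e^{-48T/\kappa}$,*
$$\sum_{i\in Z}v_iv_i^\top\preceq6\kappa p\,I\qquad\text{and}\qquad\Big\|\sum_{i\in Z}r_iv_i\Big\|^2\le80\kappa p^2\|r\|^2.\tag{1}$$

*Proof.* We may assume $\|r\|=1$. Put $\tau=-\ln(1-p)\le2p$ and $u=\kappa\tau$. Take an integer $s\ge2n\tau$ and let $\delta=\tau/s$.

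The *free chain* starts at $Z_0=\emptyset$ and runs for $s$ steps. It moves from $Z_j$ to $Z_j\cup\{i\}$ with probability $\delta$ for each $i\notin Z_j$, and otherwise stays put. For every $S\subseteq[n]$,
$$\Pr[Z_s\cap S=\emptyset]=(1-|S|\delta)^s\to(1-p)^{|S|}\qquad(s\to\infty).$$
By inclusion–exclusion, $Z_s$ converges in distribution to $Z$. It therefore suffices to prove the bound for $Z_s$.

*The guarded chain.* Define
$$M_j=\sum_{i\in Z_j}v_iv_i^\top,\qquad u_j=u+2j\delta,\qquad R_j=(u_{j+1}I-M_j)^{-1},\qquad F_j=\{i:v_i^\top R_jv_i>\tfrac12\}.$$
The *guarded chain* has the same transitions, except that a move that would add an index of $F_j$ is replaced by staying put. If $M_j\prec u_jI$ and $i\notin F_j$, then $M_j+v_iv_i^\top\prec u_{j+1}I$. So the guarded chain always has $M_j\prec u_jI$. Since $u_s\le3u\le6\kappa p$, it always satisfies the first part of (1). All expectations below refer to the guarded chain.

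*Few indices are refused.* For $y>\|M_j\|$ let
$$\phi_j(y)=\operatorname{tr}\big[(yI-M_j)^{-1}-y^{-1}I\big],\qquad\Phi_j=\phi_j(u_j).$$
The function $\phi_j$ is nonnegative, nonincreasing and convex. The matrices $R_j-u_{j+1}^{-1}I$ and $R_j^2-u_{j+1}^{-2}I$ are positive semidefinite, and $\Sigma\preceq I$. Hence
$$\operatorname{tr}(\Sigma R_j)\le\frac Tu+\Phi_j,\qquad\operatorname{tr}(\Sigma R_j^2)\le\frac T{u^2}-\phi_j'(u_{j+1}).\tag{2}$$
By the Sherman–Morrison formula, adding $i\notin F_j$ increases $\operatorname{tr}R_j$ by at most $2v_i^\top R_j^2v_i$. Using (2) and then convexity,
$$\mathbb E[\Phi_{j+1}\mid Z_j]\le\phi_j(u_{j+1})-2\delta\phi_j'(u_{j+1})+\frac{2\delta T}{u^2}\le\Phi_j+\frac{2\delta T}{u^2}.$$
As $\Phi_0=0$, we get $\mathbb E\Phi_j\le2\tau T/u^2\le2T/u$. Since $|F_j|\le2\operatorname{tr}(\Sigma R_j)$, (2) gives $\mathbb E|F_j|\le6T/u$. By Markov's inequality, with probability at least $3/4$,
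$$\delta\sum_{j<s}|F_j|\le\frac{24\tau T}u=\frac{24T}\kappa.\tag{3}$$

*The vector sum is small.* Let $g_j=\sum_{i\in Z_j}r_iv_i$. Because $\Sigma\preceq I$, every subsum of the vectors $r_iv_i$ has norm at most $1$. So the conditional mean of $g_{j+1}-g_j$ has norm at most $\delta$. Every $i\notin F_j$ has $\|v_i\|^2\le u_{j+1}/2\le3u/2$, so the conditional second moment of the increment is at most $3u\delta/2$. Writing $g_s$ as a martingale plus the sum of the conditional means,
$$\mathbb E\|g_s\|^2\le3u\tau+2\tau^2\le5\kappa\tau^2\le20\kappa p^2.$$
The second part of (1) thus holds with probability at least $3/4$. So (1) and (3) hold together with probability at least $1/2$.

*Change of measure.* Fix a trajectory of the guarded chain. Each of its moves has probability $\delta$ in both chains. A stay at step $j$ has some probability $\pi_j\ge1-n\delta\ge1/2$ in the free chain. In the guarded chain it has probability at most $\pi_j+\delta|F_j|\le\pi_je^{2\delta|F_j|}$. A trajectory satisfying (3) is therefore at least $e^{-48T/\kappa}$ times as likely in the free chain. Summing over the trajectories that satisfy (1) and (3) completes the proof. $\square$

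*Proof of Theorem 4.1.* Fix $J$ and consider one trial. The event $J\subseteq Z$ has probability $p^m$ and is independent of $Y=Z\setminus J$. We show that, given this event, the candidate serves $J$ with probability at least $\frac12e^{-m}$. All $N$ trials then fail with probability at most $e^{-3}<0.05$.

**Robust Regression** Let $V$ have orthonormal columns spanning the column space of $A_{\bar J}$, and let $v_i$, $i\in\bar J$, be its rows. Put $r=(I-VV^\top)b_{\bar J}$. The residual vectors $A_{\bar J}x-b_{\bar J}$ are exactly the vectors $Vy-r$, and the corresponding loss is $\|y\|^2+\|r\|^2$. Since $V^\top r=0$, the normal equations of the candidate read
$$\Big(I-\sum_{i\in Y}v_iv_i^\top\Big)y=-\sum_{i\in Y}r_iv_i.$$
Lemma 4.2 with $T=d$ gives (1) for $Y$ with probability at least $\frac12e^{-m}$. As $6\kappa p\le1/2$, this implies $\|y\|^2\le320\kappa p^2\|r\|^2\le\varepsilon\|r\|^2$.

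**Robust PCA** Identify subspaces with their orthogonal projections. Let $G=A_{\bar J}^\top A_{\bar J}$, so that $\mathcal L_J(P)=\operatorname{tr}G(I-P)$. Let $P^*$ be a minimizer and $\Delta$ its loss. Put $H=G+(\Delta/k)I$ and $v_i=H^{-1/2}a_i$, using the pseudoinverse if $\Delta=0$. Then $\Sigma\preceq I$. Moreover $\operatorname{tr}\Sigma\le2k$, because the top $k$ eigenvalues of $G$ contribute at most $k$ and the remaining ones sum to $\Delta$.

By Lemma 4.2, with probability at least $\frac12e^{-m}$ the matrix $B=A_Y^\top A_Y$ satisfies $B\preceq\frac\varepsilon3H$. The candidate $P$ maximizes $\operatorname{tr}(G-B)P$. Let $\Pi$ project onto the sum of the ranges of $P$ and $P^*$. Then $P^*\preceq\Pi$, and $\Pi-P\preceq I-P$ is a projection of rank at most $k$. Therefore
$$\mathcal L_J(P)-\Delta=\operatorname{tr}G(P^*-P)\le\operatorname{tr}B(P^*-P)\le\operatorname{tr}B(\Pi-P)\le\frac\varepsilon3\big(\mathcal L_J(P)+\Delta\big).$$
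Rearranging gives $\mathcal L_J(P)\le(1+\varepsilon)\Delta$. $\square$

## 5. Lower Bounds for Oblivious Schemes

We use random inputs in which the size of the outliers is a parameter $K\in\mathbb N$. The same random choices, of both the input and the scheme, are used for all $K$. Call a candidate *persistent* if it is good for infinitely many $K$. A scheme succeeds with probability at least $1/2$ for each $K$, so by Fatou's lemma it has a persistent candidate with probability at least $1/2$. Hence, if every fixed weight vector gives a persistent candidate with probability at most $\pi$, then $N\ge1/(2\pi)$.

**Robust Regression** Here we can allow more than reweighting. The following theorem also covers sketch-and-solve, ridge regression, and sampling by the leverage scores of $A$.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and $d\ge Cm\log(1/\varepsilon)$. Every oblivious scheme for regression has size $\Omega\big(d/m+\sqrt{d/(m\varepsilon)}\big)^m$. This remains true if the scheme may read $A$, but not $b$, and choose arbitrary matrices $\Psi_1,\dots,\Psi_N$, with candidates $\Psi_1b,\dots,\Psi_Nb$.*

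We first record a construction and two of its properties.

**Lemma 5.2.** *If $tD\le e^{D/16}$, there are $t$ orthonormal bases of $\mathbb R^D$ whose $tD$ vectors have pairwise distances at least $1$. For any set $S$ of these vectors:*

*(a) if all of $S$ is within distance $1/4$ of an $h$-dimensional subspace, then $|S|\le5^h$;*

*(b) $\det\big(I+400\sum_{a\in S}aa^\top\big)^{1/2}\ge\max\{1,|S|\}$.*

*Proof.* Take independent uniformly random bases. By (F2), two vectors from different bases have inner product above $1/2$ with probability at most $e^{-D/8}$. There are fewer than $e^{D/8}$ pairs, so the bases exist.

For (a), the projections onto the subspace lie in its unit ball and have pairwise distances at least $1/2$. Comparing volumes gives $|S|\le5^h$.

For (b), let $\sum_{a\in S}aa^\top$ have $h$ eigenvalues above $1/16$. This matrix dominates each $aa^\top$, so every $a\in S$ is within distance $1/4$ of the span of the corresponding eigenvectors. The determinant is at least $25^h$, and (a) applies. $\square$

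*Proof of Theorem 5.1.* Let $D=\lfloor d/m\rfloor$. Zero columns affect no loss, so we may assume $d=mD$. We use two designs. In both, $A$ is block diagonal with $m$ copies of a $\nu\times D$ matrix $B$ such that $By$ has at least three nonzero entries whenever $y\ne0$.

Let $J$ contain one uniformly random row of each block, chosen independently. Let $\xi$ be standard Gaussian on $J$ and zero elsewhere. In each block, $Ax-\xi$ has one nonzero entry if that block of $x$ vanishes, and at least two otherwise. Hence, almost surely,
$$Ax-\xi\text{ has at most }m\text{ nonzero entries}\iff x=0.\tag{4}$$
Fix a matrix $\Psi$. Let $Z$ index its zero columns, and let $s_j$ be the number of indices of $Z$ in block $j$. Then $\Pr[J\subseteq Z]=\prod_j(s_j/\nu)$.

*The term $d/m$.* Take $\nu=D+2$. Let the columns of $B$ be a basis of the kernel of the $2\times\nu$ matrix with columns $(\cos\frac{\pi i}\nu,\sin\frac{\pi i}\nu)^\top$, $i\in[\nu]$. Any two of these columns are independent, so $B$ has the required property.

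Let $b=Ax^0+\xi$, with $x^0$ an independent standard Gaussian vector. The optimum is zero. By (4), $\Psi b$ is good only if $(\Psi A-I)x^0+\Psi\xi=0$. This has probability zero unless $\Psi A=I$ and $J\subseteq Z$. If $\Psi A=I$, the rows outside $Z$ have rank $d$, so every $s_j\le2$. The candidate is therefore good with probability at most $(2/\nu)^m$, and $N=\Omega(d/m)^m$.

*The term $\sqrt{d/(m\varepsilon)}$.* Put $t=\lfloor(800\varepsilon D)^{-1/2}\rfloor$. If $t<3$, then $\sqrt{D/\varepsilon}=O(D)$ and we are done. Otherwise let the rows of $B$ be the $\nu=tD$ vectors of Lemma 5.2, which applies because $tD\le D/\varepsilon\le e^{D/16}$. Each basis contributes a nonzero entry to $By$ when $y\ne0$. Also $A^\top A=tI$ and $n=m\nu$.

Let $b=g+K\xi$, with $g\sim N(0,I_n)$ independent of $J$ and $\xi$. The optimum is at most $\Delta:=\min\mathcal L_J\le\|g\|^2$, which does not depend on $K$.

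Suppose that $\Psi b$ is persistent. Dividing its residual by $K$ and passing to the limit shows that $A\Psi\xi-\xi$ has at most $m$ nonzero entries. By (4), $\Psi\xi=0$, which almost surely forces $J\subseteq Z$. The candidate is then $\hat x=\Psi g$, and for large $K$ its trimmed rows are exactly $J$. Thus $\mathcal L_J(\hat x)-\Delta\le\varepsilon\|g\|^2$.

Let $G=A_{\bar J}^\top A_{\bar J}$, so that $0\prec G\preceq tI$, and let $Y=Z\setminus J$. Then
$$\mathcal L_J(\hat x)-\Delta=\big\|G^{-1/2}(A_{\bar J}^\top g_{\bar J}-G\hat x)\big\|^2\ge\frac1t\,\|A_Y^\top g_Y-y_0\|^2,$$
where $y_0$ depends only on $J$ and on the entries of $g$ outside $Z$. Unless $\|g\|^2>4n$, persistence therefore implies
$$\|A_Y^\top g_Y-y_0\|^2\le4\varepsilon tn\le m/200 .\tag{5}$$

Condition on a set $J\subseteq Z$ and on the entries of $g$ outside $Z$. By Markov's inequality, (F3) with $\beta=200$, and Lemma 5.2(b) in each block, (5) has probability at most
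$$e^m\det(I+400A_Y^\top A_Y)^{-1/2}\le e^m\prod_j\frac1{\max\{1,s_j-1\}}\le e^m\prod_j\frac2{s_j}.$$
When we multiply by $\Pr[J\subseteq Z]$, the numbers $s_j$ cancel. By (F1), the candidate is persistent with probability at most $(2e/\nu)^m+e^{-m\nu/2}\le(7/\nu)^m$. Since $\nu\ge c\sqrt{D/\varepsilon}$, the theorem follows. $\square$

**Robust PCA** For PCA the dependence on $\varepsilon$ is stronger.

**Theorem 5.3.** *Let $0<\varepsilon\le c$ and $d-2\ge k\ge Cm\log(1/\varepsilon)$. Every oblivious scheme for rank-$k$ PCA has size $\Omega\big(k/(m\varepsilon)\big)^m$.*

*Proof.* Put $D=k+1$ and $\nu=\lfloor D/(32\varepsilon)\rfloor$. We may assume that $D$ and $\nu/D$ exceed any given constant, and that $m+1\le D$. Regard $\mathbb R^D$ as the first $D$ coordinates of $\mathbb R^d$.

Let $X$ be a standard Gaussian $\nu\times D$ matrix, and let $Q=X(X^\top X)^{-1/2}$ have rows $q_0,\dots,q_{\nu-1}$. Set $n=\nu-1+m$, and let $J$ be an independent uniformly random $m$-subset of $[n]$. The rows of $A$ in $J$ equal $Ke_{D+1}$. The other rows are $q_1,\dots,q_{\nu-1}$, in order, and their Gram matrix on $\mathbb R^D$ is $I-q_0q_0^\top$. The subspace $\mathbb R^D\cap q_0^\perp$ shows that the optimum is at most $1-\|q_0\|^2$.

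By (F1), the following hold except with probability $Ce^{-cD}$:

- all singular values of $X$ lie in $[\sqrt\nu/2,2\sqrt\nu]$;
- row $0$ of $X$ has norm at least $\sqrt D/2$;
- $\|X_S\|\le\sqrt\nu/4$ whenever $|S|\le m+1$.

For the last item, take $y=\sqrt\nu/8$ in (F1) and use $\binom\nu{m+1}\le(e\nu/D)^D\le e^{\nu/256}$. On this event,
$$\|q_0\|^2\ge\frac D{16\nu},\qquad\|Q_S\|^2\le\frac14\quad\text{whenever }|S|\le m+1.\tag{6}$$

*The outliers must get weight zero.* Suppose a $k$-dimensional subspace contains $e_{D+1}$. Then it is orthogonal to two orthonormal vectors of $\mathbb R^D$. By (6), each of them contributes at least $3/4$ to the trimmed loss, so the subspace is not good.

Now fix a weight vector with zero set $Z$. If $J\not\subseteq Z$, then for large $K$ the candidate contains $e_{D+1}$ by (F4). So on the event (6), persistence requires $J\subseteq Z$. Writing $|Z|=m+s$, we have $\Pr[J\subseteq Z]=\binom{m+s}m/\binom nm$.

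*Further zeros hide $q_0$.* Fix $J\subseteq Z$. The candidate $U$ now depends only on the rows of $Q$ with positive weight. Choose a unit vector $z\in\mathbb R^D\cap U^\perp$ as a function of $U$. If (6) holds and $U$ is persistent, then $e_{D+1}\notin U$, so for large $K$ the trimmed rows are exactly $J$. The loss is then at least $1-\langle q_0,z\rangle^2$, and hence
$$\langle q_0,z\rangle^2\ge\|q_0\|^2-\varepsilon\ge\frac D{32\nu}.$$

Let $Y$ consist of row $0$ and $\min\{s,D-1\}$ rows of $Q$ that have weight zero. By (F1), $\|X_Y\|\le3\sqrt D$ except with probability $e^{-D/2}$, and then $\|Q_Y\|^2\le36D/\nu$. So, outside the exceptional events, persistence implies that $Q_Yz\ne0$ and that its coordinate $0$ carries at least a $1/1152$ fraction of its squared norm.

Apply any orthogonal transformation to the rows of $X$ indexed by $Y$. This preserves the law of $X$ and the matrix $X^\top X$. It rotates $Q_Y$ and leaves the other rows of $Q$, and hence $z$, unchanged. The direction of $Q_Yz$, when defined, is therefore uniform. By (F2), the event just described has probability at most $2e^{-c\min\{s,D\}}$.

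*Conclusion.* We have $\binom{m+s}me^{-cs}\le(1-e^{-c})^{-m-1}$. The candidate is thus persistent with probability at most
$$C^m\binom nm^{-1}+Ce^{-cD}.$$
The first term is $O(m\varepsilon/k)^m$ because $\binom nm\ge(n/m)^m$. So is the second, because $e^{cD/2}\ge(cD/(2m))^m$ and, by hypothesis, $e^{cD/2}\ge\varepsilon^{-m}$. $\square$

**Remark 5.4.** For $\varepsilon\le c$, every row of our hard instances has leverage score at least $\varepsilon/m$. The scores of the two regression designs are $D/(D+2)$ and $1/t$, and appending $b$ cannot decrease them. In the PCA instance the outliers have score $1/m$, and by a union bound the first inequality of (6) holds for all $q_i$ with probability $1-Ce^{-cD}$. All rows are then contributing in the sense of In et al., and their coreset algorithm returns the input unchanged with probability at least $0.99$. Our lower bounds therefore apply to algorithms that run that step first, then reweight obliviously, and succeed with probability $0.9$.

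## A. Lower Bounds for Universal Lists

The candidates of Algorithm 1 form a universal list. Parts (a) and (b) below show that reading the data cannot shorten such a list by much. Part (c) shows that the factor $1/m$ in our bases does not follow from bounded total sensitivity alone.

**Theorem A.1.** *Let $0<\varepsilon\le1/4$. On some input, every universal list has size*

*(a) $\Omega\big(D+\sqrt{D/(\varepsilon\ell)}\big)^m$ for regression, if $D=\lfloor d/m\rfloor\ge C\log(1/\varepsilon)$;*

*(b) $\Omega\big(D/(\varepsilon\ell)\big)^m$ for PCA, if $D=\lfloor k/m\rfloor\ge C\log(1/\varepsilon)$ and $d\ge k+m$;*

*(c) $\Omega\big(D/(\varepsilon\ell)\big)^m$ for a family of nonnegative functions all of whose subfamilies have total sensitivity at most $D+1$, for any $D\ge1$.*

*In each case $\ell=\log_2(D/\varepsilon)$.*

*Proof.* Each instance has $m$ blocks with $\nu$ deletable rows per block. We let $J$ range over the $\nu^m$ sets with one deletable row in each block. If no solution serves more than $W$ of these sets, averaging gives $N\ge\nu^m/(2W)$.

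Suppose that $\nu\le2^\ell$ and that a solution determines sets $S_1,\dots,S_m$ with the following property: every $J$ it serves picks its row from $S_j$ in all but at most $m/\ell$ blocks $j$. The number of sets it serves is then at most
$$2^m\nu^{m/\ell}\prod_j\max\{1,|S_j|\}\le4^m\prod_j\max\{1,|S_j|\}.\tag{7}$$

(a) First let each block consist of the $D+1$ equations $x_1=0,\dots,x_D=0$ and $\sum_ix_i=1$, in its own variables. Each $J$ leaves a system with a unique exact solution, and these solutions are distinct. So $W=1$ and $N\ge\frac12(D+1)^m$.

Next let $t=\lfloor(16\varepsilon D\ell)^{-1/2}\rfloor$. If $t=0$, the first bound suffices. Otherwise, for each of the $\nu=tD$ vectors $a$ of Lemma 5.2, put the equations $\langle a,x^{(j)}\rangle=1$ and $\langle a,x^{(j)}\rangle=-1$ in block $j$. Only the latter are deletable.

If $J$ deletes the equation of $a_j$ in block $j$, the optimum there is $a_j/(2t-1)$ and the Gram matrix is at least $(2t-1)I$. Also $\min\mathcal L_J\le2tDm$. A solution that serves $J$ therefore satisfies
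$$\sum_j\|(2t-1)x^{(j)}-a_j\|^2\le4\varepsilon t^2Dm\le\frac m{4\ell}.$$
Let $S_j$ contain the vectors at distance less than $1/2$ from $(2t-1)x^{(j)}$. Then $|S_j|\le1$, and (7) gives $W\le4^m$.

(b) Let $t=\lceil1/(32\varepsilon\ell)\rceil$. Place a copy of the $\nu=tD$ vectors of Lemma 5.2 in each of $m$ disjoint coordinate blocks of $\mathbb R^{k+m}$. Add a row $\sqrt t\,e_i$ for each remaining coordinate of $\mathbb R^{k+m}$. After deleting $a_1,\dots,a_m$, one from each block, the Gram matrix is $tI-\sum_ja_ja_j^\top$ and the optimum is $(t-1)m$.

Given a candidate $U$, let $P$ project onto an $m$-dimensional subspace of $\mathbb R^{k+m}\cap U^\perp$. If $U$ serves $J$, then
$$\sum_j(1-a_j^\top Pa_j)\le\varepsilon(t-1)m\le\frac m{32\ell}.$$
Let $S_j$ contain the vectors $a$ of block $j$ with $1-a^\top Pa\le1/32$. Suppose the $j$-th diagonal block of $P$ has $h_j$ eigenvalues that are at least $1/2$. Then $\sum_jh_j\le2\operatorname{tr}P=2m$. Every vector of $S_j$ is within distance $1/4$ of the span of the corresponding eigenvectors, so $|S_j|\le5^{h_j}$ by Lemma 5.2(a). Now (7) gives $W\le100^m$.

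(c) Let $\nu=\lfloor D/(2\varepsilon\ell)\rfloor$. Let $x$ range over the product of $m$ probability simplices in $\mathbb R^\nu$, and put $f_i(x)=1/D+x_i$. In a subfamily of size $s$, every sensitivity is at most $(D+1)/s$. We have
$$\mathcal L_J(x)=\frac{m(\nu-1)}D+\sum_{i\in J}(1-x_i).$$
If $x$ serves $J$, then $\sum_{i\in J}(1-x_i)\le m/(2\ell)$. Let $S_j$ contain the indices of block $j$ with $x_i>1/2$. Then $|S_j|\le1$, and (7) gives $W\le4^m$. $\square$

## B. A Counterexample to Flattening for PCA

**Proposition B.1.** *Run Algorithm 5 of In et al. (2025) with $r=\Theta(\log d+1/\varepsilon)$ copies per row and $2^{O(rm)}$ trials, for any fixed implied constants. For all sufficiently small $\varepsilon$, there is an input with $m=1$ on which its approximation ratio is $1+\Omega(\sqrt\varepsilon)$ with probability at least $0.9$.*

*Proof.* Let $k=\lceil\varepsilon^{-2}\rceil$ and $d=2k$, so that $r=\Theta(1/\varepsilon)$. Put $\gamma=1/(10\sqrt r)$. Let $A$ be diagonal, with $k$ *strong* entries $\sqrt{1+\gamma}$ and $k$ *weak* entries $1$. The optimum is at most $k$. All leverage scores equal $1$, so with probability at least $0.99$ the coreset is $A$ itself.

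A trial multiplies the squared entries by independent copies of $w=\frac2r\operatorname{Bin}(r,\frac12)$. By the central limit theorem, $\Pr[(1+\gamma)w<1]$ and $\Pr[w>1]$ are both at least $0.4$ for large $r$. So, except with probability $2e^{-ck}$, at least $k/3$ strong directions get eigenvalue below $1$ and at least $k/3$ weak directions get eigenvalue above $1$. There are $2^{O(1/\varepsilon)}$ trials, so this holds in all of them with probability $1-o(1)$.

By (F4), each candidate either contains those weak directions or is orthogonal to those strong directions. In both cases its untrimmed loss is at least $k+\gamma k/3$. Trimming one row saves at most $2$, so the ratio is at least $1+\gamma/3-2/k=1+\Omega(\sqrt\varepsilon)$. $\square$

The failure originates in Lemma B.1 of In et al., which carries the regression argument over to PCA. The same matrix with $k=1$, after row duplication, violates that lemma, since the weak direction is selected with probability at least $0.16$. Their coreset theorem is not affected. The conclusion of their Theorem 5.3 remains true, because our Algorithm 1 can replace the flattening step.
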